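# Computing Oscillation Indices and Higher Learning Exponents Is Equivalent to the Period Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient of a singular model is the first exponent in the asymptotic expansion of a Laplace integral. In two variables, Varchenko's Newton polygon method computes it, together with its oscillatory counterpart, Arnold's oscillation index. We determine how far the exact computation of such exponents can go. We prove that computing the oscillation index of a rational polynomial is Turing equivalent to the Kontsevich–Zagier problem of deciding equality of periods, even for cubic polynomials with finite Milnor number. The same equivalence holds for computing the second exponent of a polynomial model, and for deciding which roots of the Bernstein–Sato polynomial occur as exponents. Unconditionally, the oscillation index is not a semialgebraic function of the coefficients in five or more variables, and the second exponent is not semialgebraic already in two. In two variables we nevertheless give an algorithm that computes all exponents.

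## 1 Introduction

**Exponents of singular integrals:** Let $f$ be a real polynomial with $f(0)=0$, and let $\varphi$ be a smooth amplitude supported near the origin. Consider
$$I(\tau)=\int e^{i\tau f}\varphi\,dx\qquad\text{and, if } f\ge0,\qquad Z(\tau)=\int e^{-\tau f}\varphi\,dx .$$
As $\tau\to\infty$, both have asymptotic expansions in the terms $\tau^{-\alpha}(\log\tau)^j$, with $\alpha$ rational. If $f$ is a Kullback–Leibler divergence, the first exponent of $Z$ is the local learning coefficient, or real log canonical threshold (RLCT) [25]. The first exponent of $I$ is the *oscillation index*.

**Exact computation:** At a critical point in two variables, these first exponents agree and can be read on a Newton polygon [23]. Sergeant-Perthuis, Tsigaridas and Tsukahara [21] turned this method into a polynomial-time algorithm. They ask about higher dimensions, and point to the difficulty of recognizing the relevant root of the Bernstein–Sato polynomial. Resolution of singularities does compute the RLCT, because positivity prevents cancellation. For the oscillation index and for the later exponents of $Z$, it only supplies candidates.

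**Periods:** A period is the value of an absolutely convergent integral of a rational function over a semialgebraic set, all defined over $\mathbb Q$. Problem 1 of Kontsevich and Zagier [16] asks for an algorithm that decides whether two periods are equal. It is open.

**Our Contribution:** We prove that choosing among the candidates is exactly the period problem (Theorem 2.3). In one direction, an oracle for periods computes all exponents (Theorem 3.1). In the other, the vanishing of any given period can be read from the oscillation index of an explicit polynomial (Theorem 2.4). We also prove, with no conjectural input, that purely algebraic algorithms like that of [21] cannot compute these exponents (Theorem 2.5). For two variables we remove the oracle (Theorem 3.2).

**Notation.** We write $f_\pm=\max(\pm f,0)$ and $\mathbb N=\{0,1,\dots\}$. The open ball of radius $r$ about $0$ is $\mathbb B_r$. The Weyl algebra over $\mathbb Q$ is $D$, and $P^t$ is the transpose of an operator $P$. Input polynomials $f$ are nonconstant and vanish at $0$.

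### 1.1 Background

**Complex powers.** For $\operatorname{Re}s>0$, put $F_s=f_+^s+e^{i\pi s}f_-^s$. Bernstein's functional equation [5] gives
$$b_f(s)F_s=P(s)F_{s+1}\tag{1}$$
for a differential operator $P(s)$ with polynomial coefficients. Hence $F_s$ continues to a meromorphic family of distributions. The roots of the Bernstein–Sato polynomial $b_f$ are negative rationals [13]. For rational $f$, both $b_f$ and $P$ are computable [17].

**Definition 1.1 (Exponents).** Let $m_f(\alpha)$ be the order of the pole at $s=-\alpha$ of the restriction of $F_s$ to a sufficiently small ball about $0$. Put $E(f)=\{\alpha: m_f(\alpha)>0\}$. Its two smallest elements are $\beta_1(f)<\beta_2(f)$. We set $\beta_1(f)=\infty$ if $E(f)$ is empty.

The Mellin transforms of $I$ and $Z$ at $-s$ are $\Gamma(-s)e^{-i\pi s/2}\langle F_s,\varphi\rangle$ and $\Gamma(-s)\langle F_s,\varphi\rangle$. Thus $E(f)$ consists of the exponents that occur in $I$ for amplitudes of arbitrarily small support, and $m_f(\alpha)-1$ is the highest accompanying power of $\log\tau$ [2, Chapter 7]. The same holds for $Z$ when $f\ge0$.

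So $\beta_1$ is the oscillation index, taken with positive sign, and $\beta_1(f)=\operatorname{RLCT}_0(f)$ if $f\ge0$. These notions extend to analytic germs. By stationary phase, adding a nondegenerate quadratic form in $r$ new variables adds $r/2$ to $\beta_1$.

**Presentations of periods.** A *presentation* of $\Pi\in\mathbb R$ is a pair of bounded sets $A_1,A_2\subset\mathbb R^k$, given by quantifier-free formulas over $\mathbb Q$, with $\Pi=\operatorname{vol}A_1-\operatorname{vol}A_2$. Every real period can be put in this form effectively [24].

Presentations can be computed for real algebraic numbers, for $\pi$, and for sums and products of presented numbers. By taking subgraphs, they can also be computed for integrals of bounded semialgebraic functions over bounded semialgebraic sets, all defined over $\mathbb Q$.

### 1.2 Prior Work

The oscillation index equals the RLCT whenever the latter is not an odd integer; see [10] and [7, Corollary 1.3]. A phase that changes sign has RLCT at most $1$, so this does not reach sign-changing phases of index greater than $1$. Cancellations for phases described by Newton polyhedra are studied in [9, 15, 23]. For isolated singularities, Barlet [3] gives topological criteria for poles modulo the integers. For the complex zeta function of $|f|^{2s}$, the first nontrivial pole is determined by $b_f$ [8]. Saito [19] relates the RLCT to $b_f$.

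Belkale and Brosnan [4] used (1) to show that Laurent coefficients of zeta integrals at integers are periods. We borrow this idea in Appendix C, along with the holonomic approach to integrals of [18, 20]. That appendix reduces a question about all amplitudes on arbitrarily small neighborhoods to finitely many numbers.

Equality of one-dimensional periods is decidable, by Sertöz, Ouaknine and Worrell [22], building on Huber and Wüstholz [12]. Non-semialgebraicity as an obstruction to solving a local problem goes back to Arnold [1]. To our knowledge, Theorems 2.3–2.5 are new.

## 2 Theoretical results

We state the results here and defer the longer proofs to the appendices.

### 2.1 Preliminaries: Exponents, Roots and RLCTs

**Lemma 2.1.** Let $R(f)=\{\alpha\in E(f):b_f(-\alpha)=0\}$. Then $E(f)=R(f)+\mathbb N$.

*Proof.* Since $F_s=fF_{s-1}$, the set $E(f)$ is stable under adding $1$. If $\alpha\in E(f)$ and $b_f(-\alpha)\ne0$, then (1) gives $\alpha-1\in E(f)$. All exponents are positive, so this descent stops. ∎

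The next proposition describes a range in which the RLCT suffices. It is essentially classical, and we prove it in Appendix A.1 for comparison with the main results.

**Proposition 2.2.** Suppose that $f$ has a critical point at $0$ whose Hessian has rank $r$ and corank at most $3$. By the splitting lemma, write $f$ as a nondegenerate quadratic form in $r$ variables plus a germ $g$ of order at least $3$ in the remaining variables. Then
$$\beta_1(f)=r/2+\operatorname{RLCT}_0(g),$$
where the last term is $0$ if $g\equiv0$.

### 2.2 Main Results

**Theorem 2.3 (Equivalence).** Each of the following problems is Turing reducible to each of the others. The number of variables is part of the input.

- **(P)** Given a presentation of a period $\Pi$, decide whether $\Pi=0$.
- **(O)** Given $f\in\mathbb Q[x_1,\dots,x_n]$, compute the oscillation index $\beta_1(f)$.
- **(L)** Given a sum of squares $K$ of rational polynomials, compute $\beta_2(K)$.
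- **(R)** Given $f\in\mathbb Q[x_1,\dots,x_n]$ and a root $-\alpha$ of $b_f$, decide whether $\alpha\in E(f)$.

This remains true if (O) is restricted to cubic polynomials with finite Milnor number at $0$, and (L) to polynomials whose only real zero is $0$.

The hardness assertions come from the following construction.

**Theorem 2.4 (Realization).** From a presentation of $\Pi$ one can compute:

1. a sum of squares $K$ of rational polynomials, vanishing only at $0$, and $\alpha\in\mathbb Q$, such that $\beta_2(K)=\alpha$ if $\Pi\ne0$ and $\beta_2(K)>\alpha$ if $\Pi=0$;
2. a rational cubic polynomial $f$ with finite Milnor number at $0$, and $\alpha'\in\mathbb Q$, such that $\beta_1(f)=\alpha'$ if $\Pi\neq0$ and $\beta_1(f)>\alpha'$ if $\Pi=0$.

*Proof sketch.* The map $(u,v)\mapsto u^2+v^2$ sends area to a multiple of length on a half-line. Hence a term $(u^2+v^2-P)^2$ in the phase asymptotically imposes the inequality $P>0$ without distorting the measure. Such terms confine the integral to a cone over a prescribed semialgebraic set. A further term $z(u^2+v^2)$ contributes the signed weight $1/z$, which allows cancellation in the leading coefficient. The full proof is in Appendices A.2–A.5.

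*Proof of Theorem 2.3.* Theorem 2.4 reduces (P) to the restricted forms of (O) and (L). Lemma 2.1 reduces (O) and (L) to (R). Theorem 3.1 reduces (R) to (P). ∎

The next result is independent of whether (P) is decidable.

**Theorem 2.5 (No algebraic criterion).** The following subsets of coefficient space are not semialgebraic:

1. the nonnegative polynomials $K$ of degree at most $12$ in two variables with $\beta_2(K)=7/24$;
2. for each $n\ge5$, the polynomials $f$ of degree at most $9$ in $n$ variables with $\beta_1(f)=10/9$.

The witnesses are given in Section 4, and the proofs in Appendix B.

Suppose that an algorithm uses only arithmetic, real roots of polynomials and sign tests, and that its number of steps is bounded in terms of the degree and dimension. Then the inputs with a given output form a semialgebraic set. So no such algorithm computes either exponent on real inputs.

## 3 An exact algorithm to compute all exponents

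For a polynomial $g\neq0$ and $\kappa\in\mathbb Q$, let $\mathcal A(g^\kappa)\subset D[s]$ be the annihilator of the formal expression $f^sg^\kappa$. Put
$$\mathcal A_\alpha(g^\kappa)=\{P(-\alpha):P\in\mathcal A(g^\kappa)\}\subset D .$$
Membership in $\mathcal A(g^\kappa)$ is tested by differentiation, so $\mathcal A_\alpha(g^\kappa)$ can be enumerated. We write $\sigma(P)(x,\xi)$ for the principal symbol, and $\vartheta=\sum x_i\partial_i$.

> **Algorithm 1: `PoleOrder`**
>
> **Input:** $f\in\mathbb Q[x_1,\dots,x_n]$ and a rational $\alpha>0$. **Output:** $m_f(\alpha)$.
>
> 1. Put $p=\lceil\alpha\rceil+\deg b_f$. Iterate (1) to get $B(s)F_s=Q(s)F_{s+p}$, with $B(s)=\prod_{j=0}^{p-1}b_f(s+j)$. Let $N$ be the order of $Q$.
> 2. Search for a rational $r>0$ and $P_1,\dots,P_l\in\mathcal A_\alpha(1)$ such that the polynomials $\sigma(P_i)(x,x)$ have no common real zero with $0<|x|<2r$.
> 3. Put $g=r^2-|x|^2$ and choose $\kappa\in N+\frac12+\mathbb N$.
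> 4. Search in $\mathcal A_\alpha(g^\kappa)$ for an operator $c(\vartheta)+\sum_{|\mu|<|\nu|}c_{\mu\nu}x^\mu\partial^\nu$, where $c$ is a nonzero polynomial. Choose $k_0\ge0$ with $c(-n-k)\ne0$ for all integers $k>k_0$.
> 5. For $|\gamma|\le k_0$, express the polar coefficients of $M_\gamma(s)=\langle F_s,x^\gamma g_+^\kappa\rangle$ at $-\alpha$ as periods. Ask the oracle which of them vanish.
> 6. Return the largest pole order of the $M_\gamma$, or $0$ if none has a pole.

**Theorem 3.1 (Correctness).** With an oracle for (P), Algorithm 1 terminates and returns $m_f(\alpha)$.

**Theorem 3.2 (Two variables).** For $f\in\mathbb Q[x,y]$, the set $E(f)$ and every $m_f(\alpha)$ are computable without an oracle.

Both proofs are in Appendix C.

## 4 Application to polynomial models

Every sum of squares $K=\sum G_j^2$ is the Kullback–Leibler divergence between $\mathcal N(0,\mathrm{Id})$ and the Gaussian model $\mathcal N(\sqrt2\,G(x),\mathrm{Id})$. Thus (L) asks for the exponent that follows the learning coefficient in a polynomial model.

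### 4.1 A Two-Parameter Model

For $a>0$ and real $b,c$, let
$$K=\big((x^3-by^2)^2+y^4\big)\big((x^3-cy^2)^2+ay^4\big).\tag{2}$$
Its learning coefficient is always $5/24$. Its second exponent is $7/24$, unless
$$M(a,b,c)=\int_{\mathbb R}\xi\,K(\xi,1)^{-7/24}\,d\xi\tag{3}$$
vanishes, in which case it is $3/8$. The zero set of $M$ is not semialgebraic (Appendix B.1).

### 4.2 A Phase in Five Variables

For $\delta,\theta,a>0$, let $f=wh$, where
$$h=u^2+\big(y_1^2+y_2^2+(z^2-\delta^2w^2)(z^2+w^2)\big)^2+\theta\delta^7w^6(\delta^2w^2+a^2z^2).\tag{4}$$
The oscillation index of $f$ is $10/9$, except on a non-semialgebraic set of parameters where it is larger (Appendix B.2). The small oval inside the squared term is modeled on Varchenko's counterexample to semicontinuity [23].

## 5 Discussion

**Decidability:** We do not prove that the problems in Theorem 2.3 are decidable or undecidable. Kontsevich and Zagier conjecture that every equality of periods follows from additivity, change of variables and Stokes' formula. Under this conjecture all four problems are decidable: search for a derivation of $\Pi=0$ while approximating $\Pi$ numerically. Conversely, any algorithm for the oscillation index would solve their Problem 1.

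**The learning coefficient:** None of the hardness results applies to the RLCT itself. Example (2) shows that its algebraic nature is not shared by the next exponent, even in the two-dimensional setting of [21].

**Four variables:** Proposition 2.2 reduces the oscillation index to an RLCT in at most three variables. Theorem 2.5 excludes an algebraic criterion in five or more. We leave four variables open.

## A Deferred Proofs of Section 2

### A.1 Proof of Proposition 2.2

By stationary phase, it suffices to show that $\beta_1(g)=\lambda:=\operatorname{RLCT}_0(g)$ when $g\not\equiv0$. If $g$ has $k\le3$ variables, then $\lambda\le k/\operatorname{ord}g\le1$. The complex power is holomorphic for $\operatorname{Re}s>-\lambda$, so $\beta_1(g)\ge\lambda$.

Suppose that $\beta_1(g)>\lambda$. Take $\varphi\ge0$ of small support with $\varphi(0)>0$. The Fejér kernel gives
$$\int_{|g|<\epsilon}\varphi\ \le\ C\epsilon\int_{|\tau|<1/\epsilon}|I(\tau)|\,d\tau .$$
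If $\lambda<1$, the right side is $O(\epsilon^{\lambda'})$ for some $\lambda'>\lambda$. This contradicts the definition of $\lambda$.

If $\lambda=1$, the right side is $O(\epsilon)$, and $k=\operatorname{ord}g=3$. The cubic part of $g$ is odd. So it has opposite signs on the two ends of some small cylinder in the shell $1<|x|<2$. The functions $8^jg(2^{-j}x)$ converge to this cubic in $C^1$ on the cylinder. Hence, for large $j$ and small $t$, their absolute value is below $t$ on a subset of volume at least $ct$.

Rescaling shows that $\{|g|<\epsilon\}$ has volume at least $c\epsilon$ in each of about $\frac13\log_2(1/\epsilon)$ disjoint dyadic shells. This contradicts the bound $O(\epsilon)$. ∎

### A.2 Two Lemmas

**Lemma A.1.** From a presentation of $\Pi$ one can compute a polynomial $W$ and a nonempty bounded set $S\subset\mathbb R^k$, defined by a conjunction of strict polynomial inequalities, such that $\Pi=\int_SW$. All coefficients are rational.

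*Proof.* Let $p_1,\dots,p_l$ be the nonzero polynomials in the presentation, and compute a rational $R>0$ with $A_1\cup A_2\subset\mathbb B_R$. Off a null set, $1_{A_1}-1_{A_2}$ is a computable function $c_\sigma$ of the sign vector $\sigma\in\{\pm1\}^l$ of the $p_j$. Put
$$S=\{(x,e):|x|^2<R^2,\ e_j^2<1,\ e_jp_j(x)>0\},\qquad W=\sum_\sigma c_\sigma\prod_j\big(\tfrac12+\sigma_je_j\big).$$
For fixed $x$, the integral of $\frac12+\sigma_je_j$ over the allowed $e_j$ is $1$ if $\sigma_j=\operatorname{sgn}p_j(x)$, and $0$ otherwise. ∎

For $\tau\ge2$ and real $p$, put $\eta(p)=\min(1,\tau^{-1/2}|p|^{-1})$.

**Lemma A.2.** Let $\omega\in\{\tau,-i\tau\}$ and $p\in\mathbb R^m$. Let $\psi$ be smooth on $[0,\infty)^m$ and supported in $[0,1]^m$. Then
$$\int_{[0,\infty)^m}e^{-\omega|\rho-p|^2}\psi(\rho)\,d\rho=\Big(\frac\pi\omega\Big)^{m/2}\big(1_{\{\text{all }p_j>0\}}\,\psi(p)+\mathcal E\big),$$
where
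$$|\mathcal E|\le C_m\,\|\partial_1\cdots\partial_m\psi\|_\infty\Big(\tau^{-1/2}\log\tau+\sum_j\eta(p_j)\Big).$$

*Proof.* Let $H_j=\sqrt{\omega/\pi}\int_0^{\rho_j}e^{-\omega(v-p_j)^2}dv$. The tail estimates for Gauss and Fresnel integrals give
$$\big|H_j-1_{\{0<p_j<\rho_j\}}\big|\le C\big(\eta(p_j)+\eta(\rho_j-p_j)\big).$$
In particular, the $H_j$ are uniformly bounded. Integrating by parts once in each variable turns the integral into
$$(-1)^m(\pi/\omega)^{m/2}\int\prod_jH_j\;\partial_1\cdots\partial_m\psi\,d\rho .$$
Replacing each $H_j$ by its indicator gives the main term. The error bound follows from $\int_0^1\eta(\rho-p_j)\,d\rho=O(\tau^{-1/2}\log\tau)$. ∎

If $P\ne0$ has degree at most $d$, the set $\{|P|<\epsilon\}$ has volume $O(\epsilon^{1/d})$ in the cube $[-1,1]^k$ [6]. Taking $\epsilon=\tau^{-1/4}$ gives
$$\int_{[-1,1]^k}\eta(P(x))\,dx=O(\tau^{-1/(4d)}).\tag{5}$$
The constant depends only on $k$, $d$ and a lower bound for the largest coefficient of $P$ in absolute value.

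Below, $\varphi$ is supported in the unit ball, and $\psi$ is its average over the circles $u_j^2+v_j^2=\rho_j$. By Whitney's theorem on even functions, $\psi$ is smooth up to $\rho_j=0$. Each $du_j\,dv_j$ becomes $\pi\,d\rho_j$. We fix $S\subset\mathbb R^k$ and $W$ from Lemma A.1.

### A.3 Proof of Theorem 2.4(1)

Put $S_1=\{(\xi,\zeta):\xi\in S,\ |\zeta-W(\xi)|<1\}$. Then $\int_{S_1}\zeta=2\Pi$. Consider the weighted cone
$$\mathcal C=\{(t,x,z)=(t,\,t\xi,\,t^{1/3}\zeta):t>0,\ (\xi,\zeta)\in S_1\}.$$
The condition on $\zeta$ reads $(W-1)^3<\zeta^3<(W+1)^3$. After homogenizing in $(t,x,z^3)$, we can therefore write $\mathcal C=\{P_1>0,\dots,P_m>0\}$. Each $P_j$ is a nonzero rational form of positive degree in $(t,x,z^3)$.

Include among the $P_j$ the polynomial $t$ and, for a large rational $C$, the redundant polynomial $Ct^2-|x|^2-z^6$. Let $d$ bound their ordinary degrees, choose an even $L>4d(k+3)$, and set
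$$K=t^L+\sum_{j=1}^m\big(u_j^2+v_j^2-P_j(t,x,z)\big)^2.\tag{6}$$
If $K=0$, then $t=0$ and all $P_j\ge0$. The redundant inequality gives $x=0$ and $z=0$, and then $u_j=v_j=0$. So $K$ vanishes only at the origin.

Lemma A.2 and (5) give
$$Z(\tau)=\pi^m\Big(\frac\pi\tau\Big)^{m/2}\Big[\int_{\mathcal C}e^{-\tau t^L}\psi(t,x,z,P_1,\dots,P_m)+O(\tau^{-1/(4d)})\Big].$$
On $\mathcal C$ near the origin, we have $x=O(t)$, $P_j=O(t)$ and $z=O(t^{1/3})$. Hence
$$\psi=\varphi(0)+z\,\partial_z\varphi(0)+O(t^{2/3}).$$
The volume element is $t^{k+1/3}\,dt\,d\xi\,d\zeta$. So the bracket equals
$$c_0\,\varphi(0)\,\tau^{-(k+4/3)/L}+c_1\,\Pi\,\partial_z\varphi(0)\,\tau^{-(k+5/3)/L}+O(\tau^{-(k+2)/L}),$$
with $c_0,c_1>0$. This proves the claim with $\alpha=m/2+(k+5/3)/L$. ∎

### A.4 Proof of Theorem 2.4(2): the Leading Coefficient

Choose a rational $C>2\sup_S|W|$, and put
$$S_2=\{(\xi_0,\xi,\zeta):\xi\in S,\ 1<\zeta^2<4,\ 0<\xi_0<\zeta^2(C+\zeta W(\xi))\}.$$
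Then
$$\int_{S_2}\frac1\zeta=\int_S\int_{1<|\zeta|<2}\big(C\zeta+\zeta^2W(\xi)\big)\,d\zeta\,d\xi=\frac{14}3\,\Pi.\tag{7}$$

Now let $\mathcal C$ be the cone of points $(t,x,z)$ with $t>0$, $x=t(\xi_0,\xi)$, $z=t\zeta$ and $(\xi_0,\xi,\zeta)\in S_2$. Homogenizing gives $\mathcal C=\{P_1>0,\dots,P_m>0\}$, with forms of positive degree at most $d$. We include $t$ and a redundant form $C't^2-|x|^2-z^2$.

No $P_j$ is divisible by $z$. For fixed $z$, the top-degree part of $P_j$ in $(t,x)$ is therefore the nonzero form $P_j(t,x,0)$. It follows that (5) holds in the variables $(t,x)$, uniformly in $z$.

Define $K$ by (6), again with even $L>4d(k+3)$. As before, it vanishes only at the origin. Put
$$f_0=K+z\,(u_0^2+v_0^2).$$

Integrate first in $\rho_0=u_0^2+v_0^2$, and write $\Psi=\int_0^\infty e^{i\tau z\rho_0}\psi\,d\rho_0$. One integration by parts shows that $\Psi$ and its derivatives in $\rho_1,\dots,\rho_m$ are $O(\min(1,|\tau z|^{-1}))$. Apply Lemma A.2, and integrate its error first in $(t,x)$ and then in $z$. This gives
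$$I(\tau)=\pi^{m+1}\Big(\frac{\pi i}\tau\Big)^{m/2}\Big[\int_{\mathcal C}e^{i\tau t^L}\Psi(t,x,z,P_1,\dots,P_m)+O\big(\tau^{-1-1/(4d)}\log\tau\big)\Big].$$

Two integrations by parts give
$$\Psi=\frac{i}{\tau z}\,\psi|_{\rho_0=0}+O(|\tau z|^{-2}).$$
On $\mathcal C$ we have $|z|>t$, and the volume element is $t^{k+2}\,dt\,d\xi_0\,d\xi\,d\zeta$. So $z^{-2}$ is integrable on bounded parts of $\mathcal C$. The integral over $\mathcal C$ is thus
$$\frac i\tau\int_0^\infty e^{i\tau t^L}t^{k+1}\chi(t)\,dt+O(\tau^{-2}).$$
Here $\chi(t)$ is the integral over $S_2$ of $\zeta^{-1}\psi$, evaluated at the corresponding point of $\mathcal C$ with $\rho_0=0$ and $\rho_j=P_j$. The function $\chi$ is smooth and compactly supported on $[0,\infty)$. By (7), $\chi(0)=\frac{14}3\Pi\,\varphi(0)$.

The one-dimensional expansion [2, Chapter 7] is
$$\int_0^\infty e^{i\tau t^L}t^{k+1}\chi\,dt=\tfrac1L\,\Gamma\big(\tfrac{k+2}L\big)\,(-i\tau)^{-(k+2)/L}\chi(0)+O(\tau^{-(k+3)/L}).$$
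Consequently there is a constant $c\ne0$ such that, for every $\varphi$,
$$I(\tau)=c\,\Pi\,\varphi(0)\,\tau^{-\alpha_0}+O(\tau^{-\alpha_0-1/L}),\qquad \alpha_0=\frac m2+1+\frac{k+2}L.\tag{8}$$

### A.5 Proof of Theorem 2.4(2): Finite Milnor Number and Degree Three

**The real critical point of $f_0$ is isolated.** A polynomial has finitely many critical values, so $f_0=0$ at every critical point near $0$. At such a point $zu_0=zv_0=0$, and hence $K=0$. All variables of $K$ then vanish, and so does $\nabla K$. Finally, $0=\partial_zf_0=u_0^2+v_0^2$.

**Finite Milnor number.** Now let $x$ denote all variables of $f_0$. By the Łojasiewicz inequality, $|\nabla f_0|\ge|x|^\ell$ near $0$ for some integer $\ell\ge1$. Real quantifier elimination finds such an $\ell$.

Take an integer $M>\max(\deg f_0,\,4\ell(\alpha_0+2))$, and put $f_1=f_0+\sum_ix_i^M$. The partial derivatives of $f_1$ have no common zero at infinity. So $f_1$ has finitely many complex critical points. Also, $|\nabla f_1|\ge|x|^\ell/2$ near $0$.

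Split the oscillatory integrals of $f_0$ and $f_1$ with a smooth cutoff at $|x|\approx\tau^{-1/(4\ell)}$. On the outer part, both gradients are at least $c\tau^{-1/4}$. There $j$ integrations by parts give $O(\tau^{-j/2})$ for every $j$ [11, Theorem 7.7.1]. On the inner part,
$$|e^{i\tau f_1}-e^{i\tau f_0}|=O(\tau^{1-M/(4\ell)})=O(\tau^{-\alpha_0-1}).$$
Hence (8) also holds for $f_1$, for amplitudes of small support.

**Degree three.** Introduce a variable $y_j$, $1\le j\le q$, for each monomial in $x$ of degree between $2$ and $M$, ordered by degree. Each such monomial is some $x_i$ times a variable or an earlier monomial. Let $e_j$ be $y_j$ minus the corresponding product of two variables.

The map $(x,y)\mapsto(x,e)$ is a triangular polynomial automorphism. Replacing the monomials of $f_1$ by the $y_j$ gives a linear form $\Lambda(y)$. In the new coordinates,
$$\Lambda(y)=f_1(x)+\sum_je_j\,c_j(x,e)$$
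for some polynomials $c_j$. With $q$ further variables $w_j$, define
$$f=\Lambda(y)+\sum_j\big(w_j-c_j(0)\big)e_j .$$
This is cubic in $(x,y,w)$. In the coordinates $x$, $e$ and $w_j'=w_j+c_j-c_j(0)$, it equals $f_1(x)+\sum_je_jw'_j$. So it has the same Milnor number as $f_1$, and $\beta_1(f)=\beta_1(f_1)+q$. Take $\alpha'=\alpha_0+q$. ∎

## B Proof of Theorem 2.5

In each part, it suffices to show that the parameters for which the exponent drops out do not form a semialgebraic set.

### B.1 Two Variables

The polynomial (2) is positive off the origin. It is weighted homogeneous of degree $24$ for the weights $(2,3)$. Scaling and Taylor's formula give
$$Z(\tau)\sim\sum_{j,l}\frac{\partial_x^j\partial_y^l\varphi(0)}{j!\,l!}\,\tau^{-(5+2j+3l)/24}\int x^jy^le^{-K}\,dx\,dy .$$
The moment of $y$ vanishes, and those of $1$ and $x^2$ are positive. Substituting $x=|y|^{2/3}\xi$ shows that the moment of $x$ is a positive multiple of (3). So $\beta_2(K)=7/24$ if $M\neq0$, and $\beta_2(K)=3/8$ otherwise.

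Put $\alpha=7/24$. By symmetry, $M(a,0,0)=0$. With $T=\xi^6$, the gradient of $M$ at $(a,0,0)$ is a positive multiple of $(0,U(a),V(a))$, where
$$U=\int_0^\infty\frac{T^{-1/6}\,dT}{(T+1)^{\alpha+1}(T+a)^{\alpha}},\qquad V=\int_0^\infty\frac{T^{-1/6}\,dT}{(T+1)^{\alpha}(T+a)^{\alpha+1}} .$$
Suppose that $\{M=0\}$ is semialgebraic. Then its normal direction along this line is semialgebraic, and so is $V/U$. Since $V-U=(a-1)U'/\alpha$, the function $U'/U$ is algebraic.

The substitution $T+1=1/t$ and Euler's integral show that $U$ is a nonzero multiple of
$${}_2F_1(A,B;C;1-a),\qquad (A,B,C)=\big(\tfrac7{24},\tfrac34,\tfrac{19}{12}\big).$$
None of $A$, $B$, $C-A$, $C-B$ is an integer, so the monodromy of the hypergeometric equation is irreducible. Two of its exponent differences are $1-C=-7/12$ and $C-A-B=13/24$. The projective monodromy group is therefore generated by elements of orders $12$ and $24$.

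Because $U'/U$ is algebraic, the line $\mathbb CU$ has a finite orbit in $\mathbb P^1$. An orbit of size one contradicts irreducibility. If the orbit has at least three points, the group is finite. It then is cyclic or dihedral, since it contains an element of order $24$.

In all remaining cases, therefore, the group preserves a pair of points. A Möbius transformation exchanging two points has order two, so both generators fix the pair pointwise. This again contradicts irreducibility. ∎

### B.2 Five Variables

Adding unused variables does not change $E(f)$, so we take $n=5$ and use (4). Give $(w,z,y_1,y_2,u)$ the weights $(1,1,2,2,4)$, whose sum is $10$. The polynomial $h$ has weighted degree $8$, is even in $w$, and is positive off the origin.

**The residue.** Use weighted polar coordinates over the smooth compact hypersurface $\Sigma=\{h=1\}$, with $dx=\varrho^9\,d\varrho\,d\mu$. The Euler field is transverse to $\Sigma$ and tangent to $\{w=0\}$. Hence $0$ is a regular value of $w|_\Sigma$, and $(w+i0)^s$ is an entire family of distributions on $\Sigma$. We have
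$$\langle F_s,\varphi\rangle=\int_0^\infty\varrho^{9s+9}\,\big\langle(w+i0)^s,\varphi(\varrho\,\cdot)\big\rangle_\Sigma\,d\varrho .$$
The first possible pole is $s=-10/9$. By the symmetry in $w$, its residue is a nonzero multiple of $\varphi(0)\,\langle w_+^s,1\rangle_\Sigma|_{s=-10/9}$.

For $\operatorname{Re}s>-1$, the density $w_+^sh^{-(s+10)/8}dx$ is invariant under scaling. We may therefore integrate on the section $w=1$ instead of $\Sigma$:
$$\langle w_+^s,1\rangle_\Sigma=\int_{\mathbb R^4}h(1,z,y,u)^{-(s+10)/8}\,dz\,dy\,du .$$
Put
$$\nu=\frac{s+2}4,\qquad P(z)=(z^2-\delta^2)(z^2+1),\qquad R(z)=\theta\delta^7(\delta^2+a^2z^2).$$
Integrate in $u$ and $y$. Up to a factor that is holomorphic and nonzero for $\operatorname{Re}\nu>0$, the result is $\int_{\mathbb R} G_\nu(z)\,dz$, where
$$G_\nu(z)=\int_{P(z)}^\infty\big(q^2+R(z)\big)^{-(1+\nu)/2}dq .$$
As $|z|\to\infty$, we have $G_\nu=\nu^{-1}|z|^{-4\nu}(1+O(z^{-2}))$. Subtracting the leading term on $|z|>1$ continues the integral to $\operatorname{Re}\nu>0$. At $s=-10/9$, that is $\nu=2/9$, its value is
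$$J(\delta,\theta,a)=\int_{\mathbb R}\Big(G_{2/9}(z)-\tfrac92|z|^{-8/9}\Big)dz .$$
Thus $\beta_1(f)=10/9$ if $J\ne0$, and $\beta_1(f)>10/9$ if $J=0$. The function $J$ is continuous and strictly decreasing in $\theta$.

**The limit $\delta\to0$.** Fix $\theta$ and $a$. On $|z|>\delta$, we have $0\le G_{2/9}\le\frac92(|z|-\delta)^{-4/9}$. These functions are uniformly integrable on bounded sets, and the estimate at infinity is uniform in small $\delta$. Their pointwise limit is $\frac92(z^4+z^2)^{-2/9}$.

On $|z|<\delta$, put $z=\delta\zeta$. Then
$$G_{2/9}\,dz=\theta^{-1/9}(1+a^2\zeta^2)^{-1/9}\Big(\int_{P/\sqrt R}^\infty(1+q^2)^{-11/18}dq\Big)d\zeta,$$
and $P/\sqrt R\to-\infty$ for $|\zeta|<1$. Dominated convergence applies here, and altogether
$$J\ \longrightarrow\ c_1\,\theta^{-1/9}A(a)-c_2,\qquad A(a)=\frac2a\int_0^a(1+\zeta^2)^{-1/9}d\zeta .$$
The constants are
$$c_1=\int_{\mathbb R}(1+q^2)^{-11/18}dq>0,\qquad c_2=\tfrac92\int_{\mathbb R}\big(|z|^{-8/9}-(z^4+z^2)^{-2/9}\big)dz>0 .$$

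By monotonicity, for each $a$ and all small $\delta$ there is a unique zero $\theta(\delta,a)$ of $J$. It tends to $(c_1A(a)/c_2)^9$ as $\delta\to0$.

If $\{J=0\}$ were semialgebraic, this limit would be semialgebraic in $a$. Then $(1+\zeta^2)^{-1/9}$ would have an algebraic primitive. By Chebyshev's theorem on binomial differentials, it has no elementary primitive, since none of $-\frac19$, $\frac12$, $\frac12-\frac19$ is an integer. ∎

## C Deferred Proofs of Algorithmic Results

We use two standard facts about a left ideal $\mathcal I\subset D$ for which $D/\mathcal I$ is holonomic.

- **(H1)** The common zero set of the principal symbols of $\mathcal I$ is a conic Lagrangian variety. The form $\xi\cdot dx$ vanishes along every analytic arc in it [14, Sections 8.3 and 11.2].
- **(H2)** The ideal $\mathcal I$ contains an operator of the form sought in step 4. This is [20, Theorem 5.1.2], with weight vector $(-1,\dots,-1)$.

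**Lemma C.1.** The module $D/\mathcal A_\alpha(g^\kappa)$ is holonomic.

*Proof.* Operators in $D[s]$ of degree at most $j$ in $(x,\partial)$ send $f^sg^\kappa$ to expressions $R(x,s)(fg)^{-j}f^sg^\kappa$ with $\deg_xR=O(j)$. Their images form a submodule of a free $\mathbb Q[s]$-module of rank $O(j^n)$, so they have $O(j^n)$ generators over $\mathbb Q[s]$. After setting $s=-\alpha$, the operators of degree at most $j$ therefore span a space of dimension $O(j^n)$ in $D/\mathcal A_\alpha(g^\kappa)$. ∎

### C.1 Proof of Theorem 3.1

**The searches terminate.** Let $\Lambda$ be the variety in (H1) for $\mathcal A_\alpha(1)$. It is cut out by finitely many symbols. By (H1), $|x|^2$ is constant along analytic arcs in $\{x\in\mathbb R^n:(x,x)\in\Lambda\}$. By the curve selection lemma, this set misses a punctured ball about $0$.

Hence the data sought in step 2 exist, and each candidate can be tested by quantifier elimination. Step 4 terminates by (H2).

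**The ball is small enough.** Suppose that $F_s$ has a pole at $-\alpha$ on $\mathbb B_{2r}$, with leading Laurent coefficient $T\ne0$. Every element of $\mathcal A(1)$ kills $F_s$, first for large $\operatorname{Re}s$ and then by continuation. So $P_iT=0$ for all $i$.

If $0\notin\operatorname{supp}T$, choose a point $x_0$ of the support nearest to $0$. The distribution $T$ vanishes inside the sphere through $x_0$. By step 2, this sphere is noncharacteristic at $x_0$ for some $P_i$. Holmgren's theorem [11, Theorem 8.6.5] then gives $T=0$ near $x_0$, a contradiction.

Thus the pole order is $m_f(\alpha)$ on every ball $\mathbb B_\rho$ with $0<\rho\le2r$.

**The cutoff preserves the pole order.** For $\operatorname{Re}s>-p$, step 1 expresses $F_s$ through at most $N$ derivatives of continuous functions. Since $g_+^\kappa$ is of class $C^N$, the product $U_s=g_+^\kappa F_s$ is a meromorphic family of compactly supported distributions there.

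Its pole order at $-\alpha$ is at most $m_f(\alpha)$, because the cutoff is supported in $\mathbb B_{2r}$. It is at least $m_f(\alpha)$, because the cutoff is smooth and positive on $\mathbb B_r$.

**Finitely many moments suffice.** We have $\kappa\notin\mathbb Z$, and $dg\ne0$ on $\{g=0\}$. So the distributions $g_+^{\kappa-j}$ obey the formal rules for differentiation and for multiplication by $g$. For large $\operatorname{Re}s$, the Leibniz rule shows that each element of $\mathcal A(g^\kappa)$ kills $U_s$. This persists by continuation.

Let $U\neq0$ be the leading coefficient of a pole of $U_s$ at $-\alpha$. The operator $P$ found in step 4 satisfies $PU=0$, and
$$P^tx^\gamma=c(-n-|\gamma|)\,x^\gamma+\text{terms of lower degree}.$$
If all moments of $U$ of degree at most $k_0$ vanished, then all its moments would vanish by induction. This is impossible for a nonzero compactly supported distribution. So step 6 returns $m_f(\alpha)$.

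**The coefficients are periods.** On $\mathbb B_r$, write $Q(s)^t(x^\gamma g^\kappa)=R_\gamma(x,s)\sqrt g$, where $R_\gamma$ is a rational polynomial. Then
$$M_\gamma(s)=\frac1{B(s)}\int_{\mathbb B_r}F_{s+p}\,R_\gamma(x,s)\sqrt g\,dx .$$
The polynomial $B$ vanishes at $-\alpha$ to order at most $\deg b_f\le p-\alpha$. Each polar coefficient is therefore a computable $\overline{\mathbb Q}[\pi]$-linear combination of integrals
$$\int_{\mathbb B_r\cap\{\pm f>0\}}x^\mu\,|f|^{p-\alpha}(\log|f|)^l\sqrt g\,dx,\qquad 0\le l<p-\alpha .$$
Use $l$ times the identity
$$y\log y=\int_0^1\frac{y(y-1)}{1+t(y-1)}\,dt ,$$
whose integrand is bounded for bounded $y>0$. Each integral becomes the integral of a bounded semialgebraic function over a bounded semialgebraic set, all defined over $\mathbb Q$. We obtain presentations of the real and imaginary parts of every polar coefficient, as step 5 requires. ∎

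### C.2 Proof of Theorem 3.2

The algorithm of [22] computes all $\overline{\mathbb Q}$-linear relations among given one-dimensional periods, that is, integrals of algebraic functions of one variable with algebraic data. By Lemma 2.1 and Theorem 3.1, it suffices to express the numbers in step 5 through such integrals.

After step 2, resolve the plane curve $\{f=0\}$ by point blow-ups. Cover the preimage of $\overline{\mathbb B}_r$ by finitely many semialgebraic analytic charts. In each, either $f$ does not vanish, or $f=\pm a^{k_1}b^{k_2}$ and the Jacobian is a monomial times a unit.

Put $N_i=\lceil k_i\alpha\rceil$, and choose $\ell>N_1+N_2$ for all charts. Take a subordinate semialgebraic partition of unity of class $C^\ell$, and take $\kappa>\ell$ in step 3. These data exist over the real algebraic numbers. They can be found by enumeration, since their required properties are first-order statements.

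Up to an entire function, $M_\gamma(s)$ is now a finite sum of terms
$$\varepsilon(s)\int_0^\infty\!\!\int_0^\infty a^{k_1s}b^{k_2s}\,v(a,b)\,da\,db,\qquad\varepsilon(s)\in\{1,e^{i\pi s}\}.$$
Here $v$ is semialgebraic, compactly supported and $C^\ell$ on the closed quadrant. Integration by parts rewrites the double integral as
$$\frac{(-1)^{N_1+N_2}}{p_1(s)p_2(s)}\iint a^{k_1s+N_1}b^{k_2s+N_2}\,\partial_a^{N_1}\partial_b^{N_2}v,\qquad p_i(s)=\prod_{j=1}^{N_i}(k_is+j).$$
The new integral is holomorphic near $-\alpha$. The factor $p_i$ vanishes there exactly when $k_i\alpha$ is a positive integer. In that case its zero is simple, and $k_is+N_i$ vanishes there too.

If only $p_1$ vanishes, the residue is a rational multiple of
$$\int_0^\infty b^{N_2-k_2\alpha}\,\partial_a^{N_1-1}\partial_b^{N_2}v(0,b)\,db .$$
The case of $p_2$ is symmetric.

If both vanish, put $V=\partial_a^{N_1-1}\partial_b^{N_2-1}v$. The value of the new integral at $-\alpha$ is the algebraic number $V(0,0)$. Its derivative there is
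$$k_1\int_0^\infty\frac{V(a,0)-V(0,0)1_{\{a<1\}}}a\,da+k_2\int_0^\infty\frac{V(0,b)-V(0,0)1_{\{b<1\}}}b\,db .$$

Finally, expanding $\varepsilon(s)$ introduces only algebraic factors and algebraic multiples of $\pi V(0,0)$. Every polar coefficient is therefore a computable $\overline{\mathbb Q}$-linear combination of one-dimensional periods, and [22] decides whether it vanishes. ∎
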